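\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Bcal}{\mathcal{B}}
\newcommand{\Dcal}{\mathcal{D}}
\newcommand{\Pcal}{\mathcal{P}}
\newcommand{\Scal}{\mathcal{S}}
\newcommand{\Xcal}{\mathcal{X}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\sign}{\operatorname{sign}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}
\title{An Elementary Analysis of the Safe Observer-Controller Quadratic Program}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper revisits the theorem of Agrawal and Panagou that a quadratic
program, driven by a Bounded-Error observer, defines a safe and Lipschitz
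controller. We give a short, self-contained proof that uses no auxiliary
variables, constraint qualifications, sensitivity theorems or set-invariance
theorems. The program is shown to have a unique solution, which is safe provided the
interval bounds in its constraint hold on the whole set reported by the
observer. If the nonzero bounds on the input gains stay away from zero, the
solution is piecewise continuous in time and locally Lipschitz in the
estimate.

The original wording also allows a gain to pass through zero. We show that
the Lipschitz claim is then false, and that our argument gives the optimal
H\"older exponent $1/2$. Further examples show that the other
qualifications above cannot be dropped.
\end{abstract}

\section{Introduction}

\IEEEPARstart{A}{safety} filter based on a Control Barrier Function
(CBF)~\cite{ames} usually has to act on an estimate of the state. Agrawal and
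Panagou~\cite{AP} address this with an observer that reports a set containing
the true state. They bound each coefficient of the CBF inequality over that
set, and impose the worst case in a quadratic program (QP). Their main
synthesis result~\cite[Thm.~3]{AP} asserts that the resulting controller is
piecewise continuous in time, Lipschitz in the estimate, and safe.

For a system with $m$ inputs, the proof in~\cite{AP} lifts the QP to one with
$2m$ variables and $2m+1$ constraints, argues that the active constraints are
linearly independent, and applies Hager's sensitivity theorem~\cite{hager}.
Safety is obtained from a Nagumo-type theorem~\cite{blanchini}. However, all
$2m+1$ constraints can be active at once (Section~\ref{sec:scalar}), so the
independence step has a gap. Without independence, the general theory asks for
other constraint qualifications~\cite{liu,mestres}, and even a strictly
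feasible QP can have a non-Lipschitz solution~\cite{robinson,ALP}.

Explicit solutions offer another route. They give Lipschitz continuity for
the CBF-QP with known gains~\cite{xu}, and for a single input with
sector-bounded uncertainty~\cite{buch}. Closest to our work, Mesbah and
Verginis~\cite[Prop.~1]{MV} solve the QP with interval gains by soft
thresholding, as one does for projections onto weighted $\ell_1$
balls~\cite{perez}, and observe that the constraint value is monotone in the
scalar multiplier. That proposition concerns a fixed state; the Lipschitz
feedback of~\cite[Thm.~1]{MV} is a different one, built from a partition of
unity. For a related proximal map, Li, Lin and Toh~\cite[Prop.~4]{LLT} show
that the multiplier is Lipschitz when the weights are fixed and the
right-hand side is nonzero. In our problem the weights vary, and the multiplier
can jump.

The contribution of this paper is an elementary proof
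of~\cite[Thm.~3]{AP} that needs no continuity of the multiplier. We rederive
the thresholding formula and add one observation: as the multiplier grows,
every movement of the input raises the constraint value by the distance moved
times the magnitude of a gain. A small change in the constraint therefore
causes only a small change in the input. For safety we use a standard scalar
argument, as in~\cite{konda,MV}.

Taken word for word, the statement in~\cite{AP} is false, and we prove it in
the following reading. The interval bounds hold on the whole set reported by
the observer, which is how the proof in~\cite{AP} uses them. Lipschitz
continuity is local. For the continuity claims, the nonzero gains stay away
from zero, which includes the sign-definite setting in which the result is
quoted in~\cite{NAT}. Section~\ref{sec:examples} shows that none of these
qualifications can be removed, and Theorem~\ref{thm:vanish} establishes what
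remains true when gains vanish.

\section{Preliminaries and Background}

\subsubsection*{Notation}
The Euclidean norm is $\norm{\cdot}$, and $L_fh=\frac{\partial h}{\partial x}f$.
Maxima, minima and inequalities of vectors are componentwise. We call a
function of $(t,\hat x)\in\R_{\geq0}\times\Xcal$ \emph{regular} if it is
piecewise continuous in $t$, with finite one-sided limits, and Lipschitz in
$\hat x$ on each compact subset of $\R_{\geq0}\times\Xcal$, uniformly in $t$.
Regular functions are bounded on compact sets.

\subsubsection{System}
The plant and the observer are
\begin{subequations}\label{eq:sys}
\begin{align}
\dot x&=f(x)+g(x)u+g_d(x)d(t),\\
y&=c(x)+c_d(x)v(t),\\
\dot{\hat x}&=p(\hat x,y)+q(\hat x,y)u,
\end{align}
\end{subequations}
with $x,\hat x\in\Xcal\subset\R^n$, $u\in\R^m$, and locally Lipschitz
coefficients. The disturbances $d,v$ are bounded and piecewise continuous, and
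$\norm{d(t)}\leq\bar d$. The loop is closed by $u=\pi(t,\hat x)$. Solutions
are locally absolutely continuous and start from $(x_0,\hat x_0)$ at $t=0$.

\begin{definition}[\cite{AP}]
The observer is a \emph{Bounded-Error observer} if there are nonempty bounded
sets $\Dcal(\hat x_0),\Pcal(t,\hat x)\subset\Xcal$ such that
$x(t)\in\Pcal(t,\hat x(t))$ along every closed-loop solution with
$x_0\in\Dcal(\hat x_0)$.
\end{definition}

\subsubsection{Safety}
Let $h:\Xcal\to\R$ be continuously differentiable and let
$\Scal=\{x\in\Xcal:h(x)\geq0\}$. A solution is \emph{safe} if
$x(t)\in\Scal$ for as long as it exists.

\subsubsection{Control Barrier Functions}
Let $\alpha:\R\to\R$ be non-decreasing with $\alpha(0)=0$, and let
$\kappa:\R\to\R$ be non-increasing with $\kappa(0)=1$.\footnote{Negative
arguments occur when $\Pcal(t,\hat x)\not\subset\Scal$. Functions given only
on $\R_{\geq0}$, as in~\cite{AP}, may be extended in any monotone way.} Put
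\[
\psi(x)=L_fh(x)-\kappa(h(x))\norm{L_{g_d}h(x)}\bar d+\alpha(h(x)).
\]
The Tunable Robust CBF condition of~\cite{AP} is $\psi(x)+L_gh(x)u\geq0$.
Since $x$ is unknown, its coefficients are replaced by bounds.

\begin{assumption}\label{ass:a}
A regular function $a$ satisfies $a(t,\hat x)\leq\psi(x)$ for all
$(t,\hat x)$ and all $x\in\Pcal(t,\hat x)$.
\end{assumption}

\begin{assumption}\label{ass:b}
Regular functions $b_i^-,b_i^+$, $i=1,\dots,m$, called the \emph{gains},
satisfy $\sign b_i^-=\sign b_i^+$. For all $(t,\hat x)$ and all
$x\in\Pcal(t,\hat x)$, we have $L_gh(x)\neq0$ and
\[
b_i^-(t,\hat x)\leq[L_gh(x)]_i\leq b_i^+(t,\hat x).
\]
\end{assumption}

Given a regular desired input $w=\pi_{des}(t,\hat x)$, collect the data in
$\theta=\theta(t,\hat x)=(w,a,b^-,b^+)$. The controller of~\cite{AP} is
\begin{equation}\label{eq:qp}
\begin{aligned}
\pi(t,\hat x)={}&\operatorname*{argmin}_{u\in\R^m}\ \norm{u-w}^2\\
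\text{s.t. }&\varphi_\theta(u):=a+\sum_{i=1}^m\min\{b_i^-u_i,b_i^+u_i\}\geq0 .
\end{aligned}
\end{equation}

\begin{problem}
Show directly from~\eqref{eq:qp} that $\pi$ is well defined and safe, and
find conditions under which it is regular.
\end{problem}

\section{Main Results}

\subsection{The Synthesis Theorem}

We say that the gains have \emph{margin} $\mu>0$ on a set of pairs
$(t,\hat x)$ if, at each point of the set, every $b_i^\pm$ is either zero or
at least $\mu$ in absolute value.

\begin{theorem}\label{thm:main}
Let~\eqref{eq:sys} have a Bounded-Error observer, let
Assumptions~\ref{ass:a} and~\ref{ass:b} hold, and let $\pi_{des}$ be regular.
\begin{enumerate}
\item[(i)] The QP~\eqref{eq:qp} has exactly one solution at every $(t,\hat x)$.
\item[(ii)] On any set where $\norm{\theta}\leq R$ and the gains have margin
$\mu$, the solution is a Lipschitz function of $\theta$, with a constant
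depending only on $m,R,\mu$. In particular, if the gains have a margin on each
compact set, then $\pi$ is regular.
\item[(iii)] Every closed-loop solution with $x_0\in\Dcal(\hat x_0)$ and
$\Pcal(0,\hat x_0)\subset\Scal$ is safe.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{We begin by solving the QP.}
Let $\Bcal=\prod_i[b_i^-,b_i^+]$, so that
$\varphi_\theta(u)=a+\min_{b\in\Bcal}b^Tu$. By Assumption~\ref{ass:b}, one of
these intervals excludes zero. Hence $\rho:=\min_{b\in\Bcal}\norm{b}>0$. For
$\lambda\geq0$, the point of the box $w+\lambda\Bcal$ nearest the origin is
\begin{equation}\label{eq:U}
U_\theta(\lambda)=\max\{w+\lambda b^-,0\}+\min\{w+\lambda b^+,0\}.
\end{equation}
In each coordinate at most one summand is nonzero, so the constraint value
$F_\theta(\lambda):=\varphi_\theta(U_\theta(\lambda))$ is
\begin{equation}\label{eq:F}
\begin{aligned}
F_\theta(\lambda)=a&+(b^-)^T\max\{w+\lambda b^-,0\}\\
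&+(b^+)^T\min\{w+\lambda b^+,0\}.
\end{aligned}
\end{equation}
Write $U_\theta(\lambda)=w+\lambda b$ with $b\in\Bcal$, taking $b_i=b_i^-$ in
the positive coordinates of $U_\theta(\lambda)$ and $b_i=b_i^+$ in the
negative ones. Then
\[
F_\theta(\lambda)=a+b^TU_\theta(\lambda)=a+b^Tw+\lambda\norm{b}^2,
\]
which is nonnegative once $\lambda\geq|a|/\rho^2+\norm{w}/\rho$. Call the least
$\lambda\geq0$ with $F_\theta(\lambda)\geq0$ the \emph{multiplier} of
$\theta$. Since $F_\theta$ is continuous, it exists and satisfies
$\lambda F_\theta(\lambda)=0$. For this $\lambda$ the point
$u^*=U_\theta(\lambda)$ is feasible, and every feasible $u$ satisfies
\[
(u^*-w)^T(u-u^*)=\lambda(a+b^Tu)-\lambda F_\theta(\lambda)\geq0 .
\]
Thus $\norm{u-w}^2\geq\norm{u^*-w}^2+\norm{u-u^*}^2$, and $u^*$ is the unique
minimizer.

\emph{Next, we compare two solutions.}
In the setting of (ii) we have $\rho\geq\mu$, so all multipliers are at most
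$\Lambda=R/\mu^2+R/\mu$. Formulas~\eqref{eq:U} and~\eqref{eq:F} involve only
sums, products, maxima and minima. They are therefore Lipschitz in $\theta$
for $\norm{\theta}\leq R$, with one constant $C$ for all
$\lambda\in[0,\Lambda]$.

Take data $\theta,\theta'$ with solutions $\pi,\pi'$, labelled so that their
multipliers satisfy $\lambda\leq\lambda'$, and let
$\varepsilon=\norm{\theta-\theta'}$. By~\eqref{eq:U}, $U_{\theta'}$ is made of
$2m$ scalar terms, one for each gain. Let $\beta_k$ be the gain of the $k$-th
term, and $\delta_k$ the increment of that term from $\lambda$ to $\lambda'$.
Passing from $\pi$ to $\pi'$ through $U_{\theta'}(\lambda)$ gives
\begin{equation}\label{eq:move}
\norm{\pi'-\pi}\leq C\varepsilon+\sum_k|\delta_k| .
\end{equation}
Each term moves in the direction of its gain, so $\beta_k\delta_k\geq0$.
Hence, by~\eqref{eq:F},
\begin{equation}\label{eq:key}
\sum_k|\beta_k||\delta_k|=F_{\theta'}(\lambda')-F_{\theta'}(\lambda)
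\leq C\varepsilon .
\end{equation}
The inequality is trivial if $\lambda'=\lambda$. Otherwise $\lambda'>0$, and
it follows from
$F_{\theta'}(\lambda')=0\leq F_\theta(\lambda)\leq F_{\theta'}(\lambda)+C\varepsilon$.
Terms with $\beta_k=0$ do not move, and all others have $|\beta_k|\geq\mu$.
So~\eqref{eq:move} and~\eqref{eq:key} give
\[
\norm{\pi'-\pi}\leq C(1+1/\mu)\norm{\theta'-\theta}.
\]
This bound transfers continuity in $t$, one-sided limits in $t$, and Lipschitz
continuity in $\hat x$ from $\theta$ to $\pi$.

\emph{It remains to show safety.}
Along the solution, $x(t)\in\Pcal(t,\hat x(t))$, and in particular
$h(x_0)\geq0$. The two assumptions give
$\psi(x)+L_gh(x)\pi\geq\varphi_\theta(\pi)\geq0$. Therefore, for almost all $t$,
\begin{equation}\label{eq:hdot}
\dot h\geq-\alpha(h)+(\kappa(h)-1)\norm{L_{g_d}h}\bar d .
\end{equation}
The right-hand side is nonnegative whenever $h\leq0$. Suppose $h(x(t_1))<0$,
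and let $t_0$ be the last zero of $h(x(t))$ before $t_1$.
Integrating~\eqref{eq:hdot} over $[t_0,t_1]$ gives $h(x(t_1))\geq0$, a
contradiction.
\end{proof}

\begin{remark}
The margin is automatic when the gains and their one-sided limits in $t$ are
never zero. Indeed, suppose a gain $\beta$ tends to zero along a sequence
$(t_k,\hat x_k)\to(t,\hat x)$ in a compact set. Lipschitz continuity gives
$\beta(t_k,\hat x)\to0$, so $\beta(t,\hat x)$ or one of its one-sided limits
is zero. Inputs whose gains are identically zero do not affect the margin.
\end{remark}

\begin{remark}
The last step also yields the two other theorems of~\cite{AP}. The input
condition of~\cite[Thm.~2]{AP} gives~\eqref{eq:hdot} directly.
In~\cite[Thm.~1]{AP}, one has $\norm{x-\hat x}\leq M_\delta(t)$, and $h$ has
Lipschitz constant $\gamma_h$. As observed there,
$H=h(\hat x)-\gamma_hM_\delta(t)$ is at most $h(x)$, and the hypotheses say
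that $H\geq0$ initially and $\dot H\geq-\alpha(H)$. The last-zero argument
keeps $H$ nonnegative.
\end{remark}

\subsection{Vanishing Gains}

With $\sign0=0$, Assumption~\ref{ass:b} allows an interval $[b_i^-,b_i^+]$ to
shrink continuously to $\{0\}$, and then there is no margin. Inequalities
\eqref{eq:move} and~\eqref{eq:key} still apply.

\begin{theorem}\label{thm:vanish}
Under Assumption~\ref{ass:b}, regard $\pi$ as a function on the set of values
of $\theta$. It is locally H\"older with exponent $1/2$. Hence it is continuous
in $\hat x$, and continuous in $t$ wherever $\theta$ is. It is Lipschitz near
any value $\theta_0$ at which one of the following holds:
\begin{enumerate}
\item[(a)] the constraint in~\eqref{eq:qp} is inactive;
\item[(b)] for some $j$, $b_j^\pm\neq0$ and $\pi_j\neq0$;
\item[(c)] for some $j$, $b_j^\pm\neq0$ and the functions $b_j^-,b_j^+$ coincide.
\end{enumerate}
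\end{theorem}

\begin{proof}
Near any $\theta_0$, we have $\norm{\theta}\leq R$ for some $R$, and $\rho$ is
bounded away from zero. Only these facts were used to obtain $\Lambda$, $C$,
\eqref{eq:move} and~\eqref{eq:key}. By~\eqref{eq:U},
\begin{equation}\label{eq:speed}
|\delta_k|\leq|\beta_k|(\lambda'-\lambda).
\end{equation}
Thus $\delta_k^2\leq\Lambda|\beta_k||\delta_k|\leq\Lambda C\varepsilon$, and
$\norm{\pi'-\pi}\leq C\varepsilon+2m\sqrt{\Lambda C\varepsilon}$.

In case (a) the multiplier is zero and $\varphi_\theta(w)>0$ at $\theta_0$, so
$\pi=w$ nearby. In cases (b) and (c), choose $\mu>0$ with $|b_j^\pm|\geq\mu$
near $\theta_0$. The $j$-th coordinate of
$U_{\theta'}(\lambda')-U_{\theta'}(\lambda)$ is $\beta(\lambda'-\lambda)$,
where $\beta$ is one of the gains of input $j$ at $\theta'$. In case (c) this
is immediate from~\eqref{eq:U}. In case (b) it holds for $\theta,\theta'$ near
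$\theta_0$, since by continuity both $j$-th coordinates have the sign of
$\pi_j(\theta_0)$. Now~\eqref{eq:key} gives
$\mu^2(\lambda'-\lambda)\leq C\varepsilon$, and~\eqref{eq:move}
and~\eqref{eq:speed} give
$\norm{\pi'-\pi}\leq C(1+2mR/\mu^2)\varepsilon$.
\end{proof}

\begin{remark}
If (a) and (b) both fail, then $b_i^\pm\pi_i=0$ for every $i$, and $a=0$. The
lifted QP of~\cite{AP} has variables $(u,k)\in\R^{2m}$ and constraints
$k_i\leq b_i^\pm u_i$ and $a+\sum_ik_i\geq0$. At such a point all $2m+1$ of
them are active, and hence dependent. So Theorem~\ref{thm:vanish} gives
Lipschitz continuity at every point where the independence claimed
in~\cite{AP} holds. H\"older continuity under strict feasibility is known
more generally~\cite[Prop.~3.2]{mestres}, and the slope bound in case (b)
parallels the one in~\cite{LLT}.
\end{remark}

\section{Examples}\label{sec:examples}

In all examples $\Xcal=\R^n$ and $\alpha(r)=r$, and there are no disturbances.

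\subsection{A Scalar System}\label{sec:scalar}

Let $\dot x=-x+u$ and $h(x)=x$, so that $\psi=0$ and $L_gh=1$. For any
Bounded-Error observer, both assumptions hold with any regular $a\leq0$ and
$0<b^-\leq b^+=1$. For $w=0$ the controller is $\pi=-a/b^-$.

If $a=0$ and $b^-=1/2$, the lifted QP has the solution $(u,k)=(0,0)$, with
three distinct active constraints in $\R^2$. Thus independence can fail even
when the gains have a margin.

If $a=-|\hat x|$ and $b^-=1/(2+\sin\hat x)$, the data are globally Lipschitz
and have margin $1/3$, but $\pi=|\hat x|(2+\sin\hat x)$ is only locally
Lipschitz.

If $a=-1$, and $b^-$ equals $1-t$ for $t<1$ and $1$ afterwards, then $\pi$ is
unbounded as $t\uparrow1$. Thus finite one-sided limits can fail without a
margin.

\subsection{A Gain Passing Through Zero}

Consider
\[
\dot x_1=u_1+x_2u_2,\qquad \dot x_2=0,\qquad h(x)=x_1 .
\]
The observer is a copy of the plant, with $\Dcal(\hat x_0)=\{\hat x_0\}$ and
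$\Pcal(t,\hat x)=\{\hat x\}$. Take $w=(-2,-1)$ and
\[
a=\hat x_1,\qquad [b_1^-,b_1^+]=[1,2],\qquad b_2^-=b_2^+=\hat x_2 .
\]
Since $L_gh=(1,x_2)\neq0$, both assumptions hold, as does every printed
hypothesis of~\cite[Thm.~3]{AP}. Let $0<s\leq1/2$ and $\lambda\in[1,2]$. At
$\hat x=(s-\lambda s^2,s)\in\Scal$, formulas~\eqref{eq:U} and~\eqref{eq:F} give
$U_\theta(\lambda)=(0,\lambda s-1)$ and $F_\theta(\lambda)=0$. Here $F_\theta$
is strictly increasing, so $\lambda$ is the multiplier. Taking $\lambda=1,2$,
\begin{align*}
\pi(t,(s-s^2,s))&=(0,s-1),\\
\pi(t,(s-2s^2,s))&=(0,2s-1).
\end{align*}
The estimates are $s^2$ apart and the inputs are $s$ apart. Letting $s\to0$
shows that, near the origin, $\pi$ is not H\"older with any exponent above
$1/2$. In particular it is not locally Lipschitz. The mechanism is that of
Robinson's example~\cite{robinson}; see also~\cite[Ex.~2]{ALP}.

\subsection{Bounds Imposed Only on the Safe Set}

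In~\cite{AP}, the bound on $\psi$ is printed for $\hat x\in\Scal$ and the
bounds on $L_gh$ for $x\in\Scal$, although the proof applies both on all of
$\Pcal(t,\hat x)$ at every estimate. Either restriction alone can destroy
safety. Let $\dot x=u-1$ and $h(x)=x$, so that $\psi(x)=x-1$, and start from
$x_0=\hat x_0=0$.

For the first restriction, take $\dot{\hat x}=u-2$,
$\Dcal(\hat x_0)=\{\hat x_0\}$ and $\Pcal(t,\hat x)=\{\hat x+t\}$, with
$a=|\hat x|+t-1$, $b^\pm=1$ and $w=-a$. Assumption~\ref{ass:b} holds, and
Assumption~\ref{ass:a} holds for $\hat x\in\Scal$. Yet $\pi=w$ and
$\dot x=-|\hat x|-t$, so $x(t)<0$ for $t>0$.

For the second, take $\dot{\hat x}=0$, $a=-t-e^{-t}$, $b^\pm=1+te^t$ and
$w=0$. Then $\pi=e^{-t}$ and $x(t)=1-t-e^{-t}$. The observer is therefore
Bounded-Error with $\Dcal=\{0\}$ and $\Pcal(t,\hat x)=\{1-t-e^{-t}\}$, and
Assumption~\ref{ass:a} holds. The gain bounds hold on $\Pcal\cap\Scal$, which
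is $\{0\}$ at $t=0$ and empty afterwards. Again $x(t)<0$ for $t>0$.

\section{Conclusion}

We have derived the synthesis theorem of~\cite{AP} from an explicit solution,
the estimate~\eqref{eq:key}, and a last-zero argument. The controller is safe
when its bounds hold throughout the observer's set. It is piecewise continuous
in time and locally Lipschitz in the estimate when its gains have a margin on
compact sets. Without a margin, the best H\"older exponent that holds in
general is $1/2$. The argument relies on the cost and the constraint being
separable, and we have not treated coupled costs or several barrier
constraints.

\end{document}
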